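# Stepsize invariance for Metropolis Markov chains simulated with Picard maps

Claude

*Autonomous unpublished manuscript*

## Summary

We ask how Random Walk Metropolis should be tuned when it is simulated in parallel with the Online Picard algorithm of Grazzi & Zanella (2025). For smooth, strongly log-concave targets on $\mathbb R^d$ and sufficiently many processors, we find the exact first-order asymptotics of the number of parallel iterations, both in stationarity and during burn-in. The formula contains a single universal constant $c_\star\in[1,8/5]$, the front speed of a parameter-free particle system. In stationarity, the parallel speedup is inversely proportional to the sequential efficiency of the chain. The efficiency per parallel iteration is therefore asymptotically the same for all stepsizes, including arbitrarily small ones. The classical acceptance rate 0.234 is the one that minimizes the speedup.

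*Some key words:* Metropolis–Hastings; optimal scaling; parallel computing; Picard iteration; zeroth-order sampling.

## 1. Introduction

### 1.1. Tuning Random Walk Metropolis

The sequential efficiency of Random Walk Metropolis (RWM) depends strongly on its stepsize. For product targets in high dimension, Roberts et al. (1997) showed that it is proportional to $\ell^2\alpha(\ell)$. Here $\ell$ is the standardized stepsize, $\alpha(\ell)=2\Phi(-\ell/2)$ is the acceptance rate and $\Phi$ is the standard normal distribution function. The efficiency vanishes as $\ell\to0$ or $\ell\to\infty$, and is largest when $\alpha\approx0.234$. Later work treats the transient phase (Jourdain et al., 2015), non-asymptotic bounds (Andrieu et al., 2024) and randomized stepsizes (Grazzi et al., 2026).

### 1.2. Tuning parallel samplers

Parallel processors can accelerate a single chain by changing its kernel (Pozza & Zanella, 2024, 2026), or by computing the same trajectory faster. Methods of the second kind include pre-fetching (Brockwell, 2006; Angelino et al., 2014) and parallel Newton iterations (Zoltowski et al., 2025). For these methods the stepsize also affects how predictable the trajectory is. The closest precedent for our question is Strid (2010), who found in a special case that the optimal acceptance rate for pre-fetching decreases with the number of processors.

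The Online Picard algorithm of Grazzi & Zanella (2025) guesses the next $K$ accept–reject decisions and revises all the guesses in parallel. Their Theorem 2 bounds the number of iterations needed for $N$ steps by $O\{(N/K)\log d\}$, when $K=O(\sqrt d)$ and the standardized stepsize is bounded below. Their evidence that the speedup cannot exceed order $\sqrt d$ is numerical, and their experiments use the sequential 0.234 rule. Deciding whether this rule remains appropriate requires the speedup itself, including its leading constant, as a function of the stepsize.

### 1.3. Structure of the paper and main results

Section 2 recalls the algorithm and introduces the *error cascade*, a particle system that describes its wrong guesses. Theorem 1 states that the front of the cascade has a deterministic speed $c_\star$.

Section 3 contains the results for a target $\pi\propto e^{-V}$. Theorem 2 shows that the number of parallel iterations is asymptotic to $c_\star$ times an explicit additive functional of the chain. In stationarity, Corollary 1 gives
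$$
\text{speedup}\times\text{expected squared jump distance}\ \sim\ \frac{\sqrt{2\pi}}{c_\star}\,\frac{d}{\mathbb E_\pi\|\nabla^2V\|_F},
$$
where $\|\cdot\|_F$ is the Frobenius norm. The right-hand side does not involve the stepsize. Corollary 2 gives the corresponding diffusion limit. Section 4 lists what remains open. The proofs are in the appendices.

## 2. Picard maps and their errors

### 2.1. The Online Picard algorithm

Let $W_i=(Z_i,U_i)$ be independent innovations, with $Z_i\sim\mathcal N(0,\xi^2I_d)$ independent of $U_i\sim\mathrm{Unif}[0,1]$. Put
$$
\Delta(x,z)=V(x+z)-V(x),\qquad B(x,W)=\mathbf 1\{\Delta(x,Z)\le-\log U\}.
$$
The RWM chain is $X_{i+1}=X_i+B_iZ_i$, where $B_i=B(X_i,W_i)$.

With $K$ processors, the algorithm starts from the guesses $B^{(0)}_i=0$ and from $L^{(0)}=0$, and iterates
$$
\begin{gathered}
X_i^{(j)}=X_0+\sum_{l<i}B_l^{(j)}Z_l,\qquad
B_i^{(j+1)}=B(X_i^{(j)},W_i)\,\mathbf 1(i<L^{(j)}+K),\\
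L^{(j+1)}=\min(\tau_j,\,L^{(j)}+K),\qquad \tau_j=\min\{i:B_i^{(j)}\ne B_i\}.
\end{gathered}\tag{1}
$$
This is recursion (3)–(4) of Grazzi & Zanella (2025), with the last of their expressions for $L^{(j+1)}$, which is the one used in their implementation. After $j$ iterations, the first $L^{(j)}$ steps are known to be correct. The number of parallel iterations and the speedup are
$$
J_N=\min\{j:L^{(j)}\ge N\},\qquad \hat G=N/J_N .
$$
We say that iterate $j$ has an *error* at step $i$ if $B_i^{(j)}\neq B_i$.

### 2.2. The error cascade

A *configuration* is a matrix $Y$ with finitely many rows $r\in\{0,1\}^{\mathbb Z}$, each of finite support. Column indices are called *levels*. We write $y_k$ for column $k$ and $n_k=\|y_k\|^2$. The *front* is $F=\max\{k:n_k>0\}$. For the Picard algorithm, each row will be a step of the chain and will record which iterates have an error there.

Let $g$ be a standard Gaussian vector with one entry per row, and let $u$ range over $(0,\infty)$ with measure $\sqrt{2\pi}\,\mathrm du$. Denote by $\nu_Y$ the image of the product measure under
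$$
r_{k+1}=\mathbf 1(\langle g,y_k\rangle>u),\qquad k\in\mathbb Z,\tag{2}
$$
restricted to non-zero rows. The *error cascade* is the Markov process that starts from the single row $e_0$, the indicator of level 0, and appends the row $r$ at rate $\nu_Y(r)$.

The heuristic behind (2) is as follows. Each error displaces an iterate from the true path in a new, nearly orthogonal direction. A fresh proposal turns this displacement into a Gaussian shift of the log acceptance ratio. The next iterate has an error when the shift exceeds the margin of the true decision.

**Theorem 1 (Speed of the cascade).** *There is a constant $c_\star\in[1,8/5]$ such that the front of the error cascade satisfies $F(t)/t\to c_\star$ in $L^1$.*

The cascade has no evident monotonicity or regeneration structure. The main work, in Appendix A, is to show by a coupling that its speed does not depend on what happens far behind the front. That is where the stepsize, the initial guess and the finite number of processors could otherwise leave a trace.

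## 3. Complexity results under log-concavity

### 3.1. Assumption on the target

All limits are as $d\to\infty$. The constants $\kappa,\gamma,h_0,R_0$ below are fixed, and everything else may depend on $d$. We rescale space so that the smoothness constant is one, and write $H=\nabla^2V$.

**Assumption 1.** The potential $V$ is $C^4$ and, for all $x,y\in\mathbb R^d$,
$$
\kappa^{-1}I_d\preccurlyeq H(x)\preccurlyeq I_d,\qquad
\|H(x)-H(y)\|_F\le\gamma\|x-y\|,\qquad
|\mathrm{Tr}\,\nabla^2(\mathrm{Tr}\,H)(x)|\le\gamma d .
$$

The second condition is that of Chen et al. (2023). The last two conditions hold for $V(x)=\sum_kv_k\{(Ax)_k\}$ whenever the operator norm of $A$ and the third and fourth derivatives of the $v_k$ are bounded. Assumption 1 thus covers well-conditioned product targets, and linear and logistic regression with a Gaussian prior and a design of bounded operator norm.

Neither this assumption nor that of Grazzi & Zanella (2025) implies the other. They do not need convexity. On the other hand, their Hessian constant is of order $\sqrt d$ in their logistic regression example, whereas $\gamma$ stays bounded there.

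### 3.2. Stepsize, initialization and processors

**Assumption 2.** The stepsize is $\xi=h/\sqrt d$ with $0<h\le h_0$. The law of $X_0$ has density at most $e^{R_0d}$ with respect to $\pi$. Moreover $N\ge2$ and
$$
\log N=o(d),\qquad \frac{h^2\min(K,N)}{\sqrt d\,\log N}\to\infty .
$$

The bound $h_0$ is arbitrary, and $h$ may tend to zero. The initial law may be $\pi$, or $\mathcal N(x_0,I_d/2)$ with $x_0$ within distance $O(\sqrt d)$ of the mode. For fixed $h$ and polynomial $N$, the condition on the processors is $K\gg\sqrt d\log d$.

### 3.3. Main results

Let $\rho(x)=\mathbb E[e^{-\Delta(x,Z)};\,\Delta(x,Z)>0]$ be the probability of making an uphill move from $x$, and define
$$
\lambda(x)=\sqrt{2/\pi}\;\xi^2\rho(x)\,\|H(x)\|_F,\qquad \Lambda_N=\sum_{i<N}\lambda(X_i).\tag{3}
$$

**Theorem 2 (Number of parallel iterations).** *Under Assumptions 1–2, $J_N/\Lambda_N\to c_\star$ in probability.*

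Theorem 2 gives matching upper and lower bounds for every target in the class. To specialize it to stationarity, put
$$
\mathcal I=\mathbb E_\pi\mathrm{Tr}\,H,\qquad\mathcal H=\mathbb E_\pi\|H\|_F,\qquad \ell=\xi\sqrt{\mathcal I},\qquad \mathrm{ESJD}=\mathbb E\|X_1-X_0\|^2 .
$$

**Corollary 1 (Stepsize invariance).** *Under Assumptions 1–2 with $X_0\sim\pi$,*
$$
\hat G=\frac{\sqrt{2\pi}}{c_\star\,\ell^2\alpha(\ell)}\,\frac{\mathcal I}{\mathcal H}\,\{1+o_{\mathbb P}(1)\},
\qquad
\hat G\times\mathrm{ESJD}=\frac{\sqrt{2\pi}}{c_\star}\,\frac d{\mathcal H}\,\{1+o_{\mathbb P}(1)\}.
$$

**Remark 1.** Since $\mathcal I/\mathcal H\asymp\sqrt d$, the speedup at fixed $h$ is of order exactly $\sqrt d$, however many processors are added. For a standard Gaussian target at acceptance rate 0.234, $\hat G/\sqrt d$ converges to a constant between 1.18 and 1.90.

The invariance extends from the jump distance to the limiting process.

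**Corollary 2 (Diffusion limit in parallel time).** *Let $V(x)=\sum_{k=1}^dv(x_k)$ satisfy Assumption 1, with $v$ and $h>0$ fixed. Let $X_0\sim\pi$ and $K/(\sqrt d\log d)\to\infty$. Then the first coordinate of $X_{L^{(\lfloor t\sqrt d\rfloor)}}$, $t\ge0$, converges weakly to the stationary solution of*
$$
\mathrm d\mathsf X_t=-\tfrac12\sigma_\star v'(\mathsf X_t)\,\mathrm dt+\sqrt{\sigma_\star}\,\mathrm d\mathsf B_t,
\qquad \sigma_\star=\frac{\sqrt{2\pi}}{c_\star\{\mathbb E_\pi v''(x_1)^2\}^{1/2}},
$$
*where $\mathsf B$ is a Brownian motion. The limit does not depend on $h$.*

### 3.4. Comparison between sequential and parallel tuning

The cancellation in Corollary 1 comes from reversibility. A wrong guess changes a later decision only if the margin $-\log U-\Delta$ of that decision is close to zero, and the density of the margin at zero is $\rho(x)$. In stationarity, uphill and downhill moves are equally frequent, so $\mathbb E_\pi\rho$ is half the acceptance rate. Errors therefore spread at a rate proportional to $\xi^2\alpha$, which is also the rate at which the chain diffuses.

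For example, a stepsize ten times smaller than the classical optimum makes the sequential chain about 26 times slower. It also makes the speedup about 26 times larger. The price is paid in processors: since $\hat G\le K$, the efficiency in Corollary 1 requires at least as many processors as the speedup stated there. This requirement is smallest at $\alpha\approx0.234$.

A similar cancellation occurs out of stationarity. Gaussian integration by parts gives
$$
\mathbb E(X_{i+1}-X_i\mid X_i=x)=-\xi^2\{\rho(x)\nabla V(x)+O(h)\}.
$$
Dividing the leading term by $c_\star\lambda(x)$ leaves $-\sqrt{\pi/2}\,\nabla V(x)/\{c_\star\|H(x)\|_F\}$. On the time scale of Theorem 2, the drift is thus that of gradient descent, with a stepsize set by the local curvature.

## 4. Extensions

We have not determined $c_\star$ beyond the bounds of Theorem 1, and the proof gives no rate of convergence in $d$. The results do not cover $K=O(h^{-2}\sqrt d\log N)$, unbounded $h$ or growing condition numbers. It would also be useful to know whether Metropolis within Gibbs obeys a similar law. Proposition 1 below is not specific to RWM and may apply there.

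## References

Ahlswede, R. & Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory* **48**, 569–579.

Andrieu, C., Lee, A., Power, S. & Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34**, 4022–4071.

Angelino, E., Kohler, E., Waterland, A., Seltzer, M. & Adams, R. P. (2014). Accelerating MCMC via parallel predictive prefetching. arXiv:1403.7265.

Ball, K. (1992). Eigenvalues of Euclidean distance matrices. *J. Approx. Theory* **68**, 74–82.

Brockwell, A. E. (2006). Parallel Markov chain Monte Carlo simulation by pre-fetching. *J. Comput. Graph. Statist.* **15**, 246–261.

Chen, Y., Gatmiry, K. & Jiang, M. (2023). When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.

Grazzi, S., Livingstone, S. & Riou-Durand, L. (2026). On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.

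Grazzi, S. & Zanella, G. (2025). Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762.

Jourdain, B., Lelièvre, T. & Miasojedow, B. (2015). Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit. *Ann. Appl. Probab.* **25**, 2263–2300.

Katznelson, Y. & Weiss, B. (1982). A simple proof of some ergodic theorems. *Israel J. Math.* **42**, 291–296.

Lindvall, T. & Rogers, L. C. G. (1986). Coupling of multidimensional diffusions by reflection. *Ann. Probab.* **14**, 860–872.

Pozza, F. & Zanella, G. (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

Pozza, F. & Zanella, G. (2026). Zeroth-order parallel sampling. arXiv:2601.19722.

Roberts, G. O., Gelman, A. & Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7**, 110–120.

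Schoenberg, I. J. (1937). On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. *Ann. Math.* **38**, 787–793.

Strid, I. (2010). Efficient parallelisation of Metropolis–Hastings algorithms using a prefetching approach. *Comput. Statist. Data Anal.* **54**, 2814–2835.

Zoltowski, D. M., Wu, S., Gonzalez, X., Kozachkov, L. & Linderman, S. W. (2025). Parallelizing MCMC across the sequence length. arXiv:2508.18413.

## Appendix A. Proofs for the error cascade

### A.1. Approximate cascades

Say that $(g,u)$ *separates* two vectors $y,y'$ if exactly one of $\langle g,y\rangle$ and $\langle g,y'\rangle$ exceeds $u$. By the symmetry $g\mapsto-g$, the measure of the separating pairs is
$$
\sqrt{2\pi}\;\mathbb E\,|\langle g,y\rangle_+-\langle g,y'\rangle_+|=\|y-y'\|.\tag{4}
$$
In particular, $n_{k+1}$ increases at rate $\sqrt{n_k}$ in the cascade.

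Fix $C_0\ge1$. In this appendix, $c$ and $C$ denote positive constants that depend only on $C_0$.

**Definition 1.** For $\epsilon\in(0,1]$, an *$\epsilon$-cascade* is a non-empty configuration to which rows are appended, at rates adapted to some filtration, such that the following hold at all times.

- (a) New rows vanish above level $F+1$, and rows with $r_{F+1}=1$ arrive at rate at least $1/C_0$.
- (b) Rows with $r_k=1$ arrive at rate at most $C_0\sqrt{n_{k-1}}+\epsilon n_{k-1}+\epsilon2^{F-k}$.
- (c) If at most $1/\epsilon$ rows meet the levels $\ge k$, then the rates of the non-zero restrictions of new rows to the levels $>k$ are within $\epsilon$, in $\ell^1$, of those given by $\nu_Y$.

The error cascade is an $\epsilon$-cascade for every $\epsilon$. Put
$$
\Psi=\sum_{k\le F}3^{k-F}n_k\ \ge1,\qquad \Xi=3^F\Psi=\sum_k3^kn_k .
$$

**Lemma 1.** *For every $\epsilon$-cascade with $\epsilon\le c$, the process $e^{-Ct}\Xi(t)$ is a supermartingale. Given the past at time 0,*
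$$
\mathbb E\,\Psi(t)\le C+e^{-ct}\Psi(0),\qquad \mathbb E\,3^{F(t)-F(0)}\le e^{Ct}\Psi(0).\tag{5}
$$
*For the error cascade, $\mathbb EF(t)\le(8t+1)/5$.*

*Proof.* By (a) and (b), the drift of $\Xi$ is at most
$$
\sum_{k\le F+1}3^k\{(C_0+1)n_{k-1}+2^{F-k}\}\le C\,\Xi .
$$
This gives the supermartingale property and, as $\Psi\ge1$, the second bound in (5).

Let $q_k$ be the rate of rows with $r_k=1$. An advance of the front divides all weights in $\Psi$ by three and adds one. So the drift of $\Psi$ is at most
$$
\sum_{k\le F}3^{k-F}q_k+q_{F+1}\left(1-\tfrac23\Psi\right).\tag{6}
$$
By (a), (b) and Cauchy–Schwarz, this is at most $C\sqrt\Psi+C\epsilon\Psi-2\Psi/(3C_0)\le C-c\Psi$. The first bound in (5) follows.

For the error cascade, write $x_k=\sqrt{n_{F-k}}$ and $x=x_0$. Then (6) equals
$$
x-\tfrac23x^3+\sum_{k\ge1}3^{-k}\left(3x_k-\tfrac23xx_k^2\right)\le x-\tfrac23x^3+\frac{27}{16x}.
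$$
The drift of $F+\Psi/5$ is therefore at most $6x/5-2x^3/15+27/(80x)$. This function is below $8/5$ at $x=1,\sqrt2,\sqrt3$, and it decreases for $x\ge\sqrt3$. ∎

The front of the error cascade advances at rate at least one. By Lemma 1 and Fatou's lemma, the constant
$$
c_\star:=\operatorname{ess\,inf}\ \liminf_{t\to\infty}F(t)/t
$$
lies in $[1,8/5]$.

### A.2. Geometry of the cascade

Level $k$ is *born* at the time $b_k$ of its first row. At time $t$, put $w=t^{0.8}$ and call level $k$ *old* if $b_k\le t-32w$. For large $t$, an old level stays old.

**Lemma 2.** *Almost surely, the error cascade satisfies the following at all sufficiently large times $t$.*

- (i) $t/2\le F\le3t$, and $\|y_k\|\le3t$ for all $k$.
- (ii) $\|y_k\|\le t^{0.85}$ if level $k+1$ is not old.
- (iii) Each level $k$ with $10\le k\le t/3$ is old and has $\|y_k\|\ge t^{0.98}$.
- (iv) If $a$ is a real vector supported on $\{10,\dots,F\}$ and $a_{\rm old}$ is its restriction to the old levels, then
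$$\|a_{\rm old}\|\le2t^{-0.79}\|Ya\|+t^{-4}\|a\|.$$

*Proof.* Pathwise statements below hold almost surely for all large $t$.

*Birth times.* Since $\sqrt{n_k}\le n_k$, we have $\mathbb En_k(t)\le t^k/k!$. Hence the cascade does not explode, and $\mathbb P(b_k\le k/3)\le(e/3)^k$. The gaps $b_{k+1}-b_k$ are dominated by independent standard exponentials. Thus $t/2\le F(t)\le3t$, and the gaps with $k\le3t$ are at most $3\log t$.

*Upper bounds.* The process $\exp\{n_{k+1}(t)-2\int_0^t\sqrt{n_k}\}$ is a supermartingale. By the maximal inequality and Borel–Cantelli,
$$
n_{k+1}(t)\le2(t-b_k)_+\sqrt{n_k(t)}+\sqrt t,\qquad k\le3t .
$$
Induction on $k$ gives $n_k\le9t^2$, which completes (i).

Suppose $k\le F$ and $k+1$ is not old, and let $q=\lceil\log_2t\rceil$. Then $b_{k-q}\ge t-33w$. So $x_l=\max(1,n_l/w^2)$ satisfies $x_{l+1}\le67\sqrt{x_l}$ for $k-q\le l<k$. Iterating gives $n_k\le Cw^2$, which proves (ii).

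*Separation.* By (4), given the past at time $s$, the variable $\|y_{k+1}-y_{l+1}\|^2$ at time $s+v'$ dominates a Poisson variable with mean $v'\|y_k(s)-y_l(s)\|$. It is at least half this mean, except with probability $e^{-v'/8}$. By Borel–Cantelli, this holds simultaneously for all non-negative integers $s,k,l\le4t$ and all integers $v'\in[\sqrt t,t]$.

A level that has been born is at distance at least one from every other level. Apply the last bound eight times with $v'=\lfloor v/9\rfloor$, starting from levels $k-8$ and $l-8$. This gives the distance $(v'/2)^{1-2^{-8}}$, and hence
$$
\|y_k(s+v)-y_l(s+v)\|\ge v^{0.99}\tag{7}
$$
whenever $8\le k,l\le4t$, $k\ne l$, $b_k\le s$ and $w\le v\le t-s$. The case $y_l=0$ is included. Taking $s=3t/4$ and $v=t/4$ proves (iii).

*The compensator of $Y^\top Y$.* Let $\Sigma=Y^\top Y$ and $\dot\Sigma=\sum_r\nu_Y(r)rr^\top$. Write $a^s$ for the restriction of $a$ to the levels born by time $s$. Fix $s\in[t-32w,t-2w]$ and put $\bar a=a^{s+2w}$.

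Place weight $\bar a_k$ at the point $y_{k-1}$, and weight $-\sum_k\bar a_k$ at the origin. Call these weights and points $(\tilde a_k,p_k)$. The weights sum to zero, so (4) gives
$$
\bar a^\top\dot\Sigma\bar a=-\frac12\sum_{k,l}\tilde a_k\tilde a_l\|p_k-p_l\|
=\frac1{4\sqrt\pi}\int_0^\infty\sum_{k,l}\tilde a_k\tilde a_l\,e^{-\theta\|p_k-p_l\|^2}\,\theta^{-3/2}\,\mathrm d\theta .
$$
The integral representation is due to Schoenberg (1937); see Ball (1992) for related eigenvalue bounds. The Gaussian kernel is positive semi-definite, so we may restrict the integral to $\theta\ge w^{-1.96}$.

For these $\theta$, and at times in $[s+w,s+2w]$, (7) bounds by $\exp(-w^{0.02})$ every off-diagonal kernel entry that involves a level born by time $s$. The block formed by the other indices is positive semi-definite. At these times, therefore,
$$
\bar a^\top\dot\Sigma\bar a\ge cw^{0.98}\|a^s\|^2-t^{-1}\|\bar a\|^2.\tag{8}
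$$

*From the compensator to $\Sigma$.* We use the method of Ahlswede & Winter (2002). Restrict all matrices to the first $n$ levels, so that $\|r\|^2\le n$. For symmetric $A$, the Golden–Thompson inequality gives
$$
\mathrm{Tr}\,e^{A-rr^\top/n}\le\mathrm{Tr}\left\{e^A\left(I-\frac{rr^\top}{2n}\right)\right\}.
$$
Hence $\mathrm{Tr}\exp[\{\frac12\int_0^s\dot\Sigma-\Sigma(s)\}/n]$ is a supermartingale in $s$, with initial value at most $n$. Almost surely, for all large $n$, it never exceeds $n^3$. Thus
$$
\Sigma(s)\succcurlyeq\frac12\int_0^s\dot\Sigma-(3n\log n)I\qquad\text{for all }s.
$$

Take $n=\lceil4t\rceil$, and note that $\|Y(t)a\|^2\ge\bar a^\top\Sigma(s+2w)\bar a$. Together with (8), this gives
$$
cw^{1.98}\|a^s\|^2\le\|Y(t)a\|^2+Ct\log t\,\|a^{s+2w}\|^2 .
$$
Since $w^{1.98}=t^{1.584}$, we obtain $\|a^s\|\le t^{-0.79}\|Y(t)a\|+t^{-1/4}\|a^{s+2w}\|$. Sixteen iterations from $s=t-32w$ prove (iv). ∎

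### A.3. Coupling with the cascade: key lemma

**Lemma 3.** *For all $\eta>0$ and $\Psi_0\ge1$ there is $p>0$ with the following property. For every $S$ there are an integer $T$ and $\epsilon>0$ such that any $\epsilon$-cascade $Y'$ with $\Psi'(0)\le\Psi_0$ has, with probability at least $p$, an integer $s\in[S,T]$ with*
$$
|F'(s)-F'(0)-c_\star s|\le2\eta s .
$$

Primed quantities refer to $Y'$. We first force $Y'$ to copy a long initial stretch of an error cascade $Y$. We then couple the two so that their disagreements spread more slowly than the front. The coupling uses a reflection, in the spirit of Lindvall & Rogers (1986).

*Proof.* **Step 1: a history to copy.** Let $\mathcal G$ be the event that $\liminf F(t)/t\in[c_\star,c_\star+\eta)$ and that the conclusions of Lemma 2 hold for all $t\ge t_1$. Fix $t_1$ so large that $\mathbb P(\mathcal G)>0$.

By Lévy's zero–one law, there are arbitrarily large $t_0\ge t_1$, and histories of $Y$ on $[0,t_0]$, given which $\mathcal G$ has probability greater than $0.9$. Fix one, with $t_0$ large in terms of $C_0$ and $\Psi_0$. By Lemma 2(i), it has $m_0\le Ct_0^3$ rows.

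**Step 2: copying it.** Relabel the levels so that $F'(0)=-1$, and put $\Gamma=\sum_{k<0}3^kn'_k$. We claim that the following event has probability at least some $p_0>0$, uniformly over small $\epsilon$: by time $m_0$, the rows of $Y'$ on the levels $\ge0$ have reproduced the $m_0$ rows of the history, and at that moment $\Gamma\le\Psi_0+2m_0$.

Suppose $q<m_0$ rows have been copied and $\Gamma\le\Psi_0+2q$. Wait until a row meets the levels $\ge0$, or $\Gamma$ has increased by more than one, or one unit of time has passed. By (b), the arrival rate of such rows and the drift of $\Gamma$ are bounded during the wait. The expected waiting time is therefore bounded below.

The columns $y'_{-1},\dots,y'_{F'}$ are linearly independent, because each has a row in which all higher levels vanish. Their inner products with $g$ thus have a positive joint density. So the next row of the history has positive rate under $\nu_{Y'}$ restricted to the levels $\ge0$. Only finitely many Gram matrices are possible, so this rate is bounded below. By (c), the same holds for the true rate when $\epsilon$ is small.

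The wait therefore ends with the required row with probability bounded below. During the wait $\Gamma$ increases by at most $3/2$. The claim follows by induction on $q$.

**Step 3: the coupling.** Call $t_0$ the time at which the copy is complete, and let $Y$ continue the history. Pair the rows of $Y$ and $Y'$, padding with zero rows where necessary. Let $M_k=\|y_k-y'_k\|^2$ be the number of mismatches at level $k$.

Given an orthogonal matrix $R$, chosen below from the current state, generate new pairs of rows from a common $(g,u)$ by
$$
r_{k+1}=\mathbf 1(\langle g,Ry_k\rangle>u),\qquad r'_{k+1}=\mathbf 1(\langle g,y'_k\rangle>u),\qquad k\ge0.\tag{9}
$$
The first marginal is $\nu_Y$. While $\Xi'\le1/\epsilon$, property (c) says that the second is within $\epsilon$ of the true rates of $Y'$ on the levels $\ge1$.

We can therefore construct $Y$ on an extension of the probability space of $Y'$. Mark each row of $Y'$ that meets the levels $\ge1$ with a row $r$ drawn from its conditional law under (9). Pair the other rows of $Y'$ with zero, and add the pairs with $r'=0$ at their own rate. Correcting the discrepancy in the rates by thinning and superposition causes *failures* at total rate at most $\epsilon$. By (4), mismatches at level $k+1\ge1$ occur at rate $\|Ry_k-y'_k\|$.

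Define the *barrier* $j=\lfloor t/4\rfloor+2A(t)$, where $A(t)$ counts the *alarms* since time $t_0$. An alarm is a new pair of rows of one of two kinds:

- the pair has a mismatch at level $j+1$;
- the pair has a mismatch at level $j$, and $r$ meets a level that is not old.

Stop the coupling as soon as one of the following happens, and let $Y$ continue independently afterwards.

- (S1) There is a failure, or $\Xi'>1/\epsilon$.
- (S2) A mismatch occurs above level $j+1$.
- (S3) $j>t/3$.
- (S4) A conclusion of Lemma 2 fails.

Until then, two properties hold by construction. First, $M_k=0$ for $k>j$, and so $F'=F$. Second, every row of $Y$ that is mismatched at level $j$ meets only old levels.

**Step 4: choice of the reflection.** Let $\delta=y_j-y'_j$ and $M=M_j=\|\delta\|^2$. We choose $R$ so that
$$
\|Ry_j-y'_j\|\le CMt^{-1/8},\qquad \|Ry_k-y_k\|\le4t^{-3}\quad(k\ge10,\ k\ne j).\tag{10}
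$$
If $M=0$ or $M>t^{1/4}$, take $R=I$.

Otherwise, restrict $Y$ to the levels $10,\dots,F$ and put $\beta=Y^\top\delta-(M/2)e_j$. By the second property in Step 3 and Lemma 2(iii), $\beta$ is supported on the old levels. Also $\|\beta\|\le3M\sqrt t$. Lemma 2(iv) gives, for all $a$,
$$
|\langle\beta,a\rangle|\le\|\beta\|\,(2t^{-0.79}\|Ya\|+t^{-4}\|a\|).
$$
The right-hand side is the support function of the sum of two convex sets: the image of a ball under $Y^\top$, and a ball. Hence
$$
\beta=Y^\top z+z',\qquad \|z\|\le Mt^{-1/4}\le\|\delta\|/2,\qquad\|z'\|\le t^{-3}.
$$

Let $v=\delta-z$ and $R=I-2vv^\top/\|v\|^2$. Then $\|v\|\ge\|\delta\|/2\ge1/2$ and $Y^\top v=(M/2)e_j+z'$. This gives the second bound in (10). For the first,
$$
Ry_j-y'_j=\left(\delta-\frac{\|\delta\|^2}{\|v\|^2}v\right)-\frac{2z'_j}{\|v\|^2}v .
$$
The bracket has norm $\|\delta\|\,\|\delta-v\|/\|v\|\le2\|z\|$, and the last term has norm at most $4t^{-3}$.

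**Step 5: there are few mismatches near the barrier.** Let $\Theta=\sum_{k\le j}3^{k-j}M_k$. Initially $\Theta\le3^{1-t_0/4}(\Psi_0+2m_0)\le1$. The rate of increase of $M_{k+1}$ is at most:

- $\sqrt{M_k}+4t^{-3}$ for $10\le k<j$, by (10);
- $\sqrt{M_k}+6t$ for $0\le k<10$, by Lemma 2(i), and these levels have weight at most $3^{10-j}$;
- the bound in (b) for $k<0$, where $n'_k=M_k$.

The terms of (b) that contain $\epsilon$ contribute at most $6\epsilon\Xi'\le6$ in total. Apart from moves of the barrier, the drift of $\Theta$ is thus at most $C(1+\sqrt\Theta)$, and hence at most $C+\Theta/8$.

A move caused by an alarm does not increase $\Theta$. Indeed, a mismatch at level $j+1$ requires $M_j\ge1$, and then $(\Theta+3)/9\le\Theta$. Every four units of time, a scheduled move divides $\Theta$ by three. As $e^{1/2}<3$, we conclude that
$$
\mathbb E\{\Theta(t);\ \text{not stopped by time }t\}\le C,\qquad t\ge t_0.\tag{11}
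$$

**Step 6: alarms are rare.** By (10), alarms of the first kind have rate at most $C\Theta t^{-1/8}$. By Lemma 2(ii), alarms of the second kind with $u>t^{0.9}$ have rate at most $t^{-1}$.

For the remaining alarms, $u\le t^{0.9}$ lies between $G=\langle g,Ry_{j-1}\rangle$ and $G+D=\langle g,y'_{j-1}\rangle$. By Lemma 2(iii), $G$ has standard deviation at least $t^{0.98}$. By (10), $D$ has standard deviation $\varsigma\le1+\sqrt{M_{j-1}}$. The rate of these alarms is therefore at most
$$
C\,\mathbb E\{|D|;\ |G|\le t^{0.9}+|D|\}\le C\varsigma\,(t^{-0.08}+\varsigma^2t^{-1.8})^{1/2}.
$$
In total, alarms have rate at most $C(1+\Theta)t^{-0.04}$.

Event (S3) requires $A(t)/t>1/24$, and $A(t)/t\le\int_{t_0}^ts^{-1}\,\mathrm dA(s)$. By (11) and Markov's inequality, the coupling stops through (S3) with probability at most $Ct_0^{-0.04}$. By (10), event (S2) has rate at most $Ct^{-2}$, and so probability at most $C/t_0$. We choose $t_0$ so that these two bounds sum to at most $0.2$.

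**Step 7: conclusion.** On $\mathcal G$, since $F$ is non-decreasing, there are arbitrarily late unit intervals on which $|F(t)/t-c_\star|<\eta$. Given $S'$, choose $T'$ so that, with probability at least $0.8$, the event $\mathcal G$ holds and such an interval lies in $[S',T']$.

By Lemma 1 and Step 3, we may then take $\epsilon$ so small that (S1) occurs before $T'$ with probability at most $0.1$. With probability at least $1/2$, we thus have $F'=F$ throughout such an interval. The interval contains an integer time of the original clock of $Y'$. The two clocks differ by at most $t_0+m_0$, so for $S'$ large this time is as required. The lemma holds with $p=p_0/2$. ∎

### A.4. Proof of Theorem 1

Theorem 1 is a special case of the following proposition, which we also need for Theorem 2.

**Proposition 1.** *For every $\eta>0$ there are $\epsilon>0$ and $C_\eta$, depending only on $\eta$ and $C_0$, such that every $\epsilon$-cascade with $\Psi(0)\le\psi$ satisfies*
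$$
\mathbb E|F(t)-F(0)-c_\star t|\le\eta t+C_\eta\log(2\psi),\qquad t\ge0 .
$$

*Proof.* By (5), we have $\mathbb E\Psi\le C_1$ after a time $C\log(2\psi)$, where $C_1$ depends only on $C_0$. By (5) and Jensen's inequality, the expected advance of the front until then is $O\{\log(2\psi)\}$. We may therefore assume that $\mathbb E\Psi(t)\le C_1$ for all $t$. By (5) again, the unit increments of $F$ then have bounded second moments.

Take $\eta<1$ and apply Lemma 3 with $\Psi_0=C_1/\eta$. Choose $Q$ with $(1-p)^{Q/2}\le\eta$. Define $T_0=0$ and $T_{q+1}=T_q+T(S_q)$ for $q<Q$, where $T(S)$ is given by the lemma. Here $S_q\ge1$ is chosen so large that, for every $n$, the event
$$
E_q=\{\Psi(n+T_q)\le\Psi_0,\ \ F(n+T_q)-F(n)+c_\star T_q\le\eta S_q\}
$$
has probability at least $1-2\eta$. Take $\epsilon$ small enough for all $Q$ applications of the lemma.

Call an integer $n$ *good* if $|F(n+s)-F(n)-c_\star s|\le3\eta s$ for some integer $1\le s\le T_Q$. On $E_q$, the event of Lemma 3 started at time $n+T_q$ has conditional probability at least $p$. It is decided by time $n+T_{q+1}$, and it makes $n$ good. By Markov's inequality, at least half of the events $E_q$ occur with probability at least $1-4\eta$. So $n$ is good with probability at least $1-5\eta$.

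We finish with the covering argument of Katznelson & Weiss (1982). Starting from 0, move from a good $n$ to $n+s$, and from any other $n$ to $n+1$, until passing $t-T_Q$. Moves from good integers contribute at most $3\eta t$ to $|F(t)-F(0)-c_\star t|$. By Cauchy–Schwarz, the other moves contribute at most $C\sqrt\eta\,t$ in expectation. The final stretch contributes at most $CT_Q$ in expectation. Renaming $\eta$ completes the proof. ∎

## Appendix B. Proofs for Random Walk Metropolis

In this appendix, constants depend only on $\kappa,\gamma,h_0,R_0$ and, where present, a fixed integer $m$. The dimension is large. Put
$$
\lambda_0=\xi^2\sqrt d=\xi h,\qquad \mathcal B=\{x:\|\nabla V(x)\|\le R_1\sqrt d\}.
$$
The function $\|\nabla V\|$ is 1-Lipschitz, and $\mathbb E_\pi\|\nabla V\|^2=\mathcal I\le d$. By Gaussian concentration for strongly log-concave measures, we can fix $R_1$ so that $\pi(\mathcal B^c)\le e^{-(R_0+1)d}$.

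### B.1. Background lemmas

For $Z\sim\mathcal N(0,\sigma^2I_d)$, we use the Poincaré inequality $\mathrm{Var}f(Z)\le\sigma^2\mathbb E\|\nabla f(Z)\|^2$ and the identity
$$
\mathbb Ef(Z)-f(0)=\frac{\sigma^2}2\int_0^1\mathbb E\,\mathrm{Tr}\nabla^2f(\sqrt t\,Z)\,\mathrm dt.\tag{12}
$$
Assumption 1 implies that $\mathrm{Tr}\,H$ is $\gamma\sqrt d$-Lipschitz. Define the Taylor remainder
$$
\mathcal R_x(z)=\Delta(x,z)-\langle\nabla V(x),z\rangle-\tfrac12z^\top H(x)z .
$$

**Lemma 4.** *If $Z\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma^2\le(m+1)\xi^2$, then $\mathbb E\,\mathcal R_x(Z)^2\le C\xi^4$ for all $x$.*

*Proof.* Applying (12) twice gives $|\mathbb E\mathcal R_x|\le\gamma d\sigma^4/8$. Applying it to $\nabla\mathcal R_x$ gives $\|\mathbb E\nabla\mathcal R_x\|\le\gamma\sigma^2\sqrt d/2$. Using the Poincaré inequality twice,
$$
\mathrm{Var}\,\mathcal R_x\le\sigma^2\left\{\|\mathbb E\nabla\mathcal R_x\|^2+\sigma^2\,\mathbb E\|H(x+Z)-H(x)\|_F^2\right\}\le\tfrac54\gamma^2\sigma^6d .
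$$
The claim follows because $\sigma^2d\le C$. ∎

Let $p(x,y)=\mathbb P\{B(x,W)\ne B(y,W)\}$. The first bound below adapts Lemma 5 of Grazzi & Zanella (2025) to Assumption 1.

**Lemma 5.** *For all $x,y$, we have $p(x,y)\le C\xi\|x-y\|$. If $x\in\mathcal B$, then $\rho(x)\ge c$, and $p(x,y)\ge c\lambda_0$ whenever $\|x-y\|\ge h/2$.*

*Proof.* Let $\varphi(u)=\min(1,e^{-u})$ and $\delta(z)=\Delta(y,z)-\Delta(x,z)$. Then
$$
p(x,y)=\mathbb E\,\big|\varphi\{\Delta(x,Z)+\delta(Z)\}-\varphi\{\Delta(x,Z)\}\big|\le\mathbb E|\delta(Z)| .
$$
We have $\delta(0)=0$, $\|\nabla\delta\|\le\|x-y\|$ and $|\mathrm{Tr}\nabla^2\delta|\le\gamma\sqrt d\|x-y\|$. The upper bound follows from (12) and the Poincaré inequality.

Let $x\in\mathcal B$, and write $\langle\nabla V(x),Z\rangle=s\zeta$ with $\zeta\sim\mathcal N(0,1)$ and $0\le s\le C$. The event $\{0\le\zeta\le1,\ h^2/2\le\|Z\|^2\le2h^2\}$ has probability at least $0.3$. On it,
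$$
h^2/(4\kappa)\le\Delta(x,Z)\le C.\tag{13}
$$
Hence $\rho(x)\ge c$.

The variable $\delta(Z)$ is the sum of the Gaussian $\langle\nabla V(y)-\nabla V(x),Z\rangle$ and the remainder
$$
\tfrac12Z^\top\{H(y)-H(x)\}Z+\mathcal R_y(Z)-\mathcal R_x(Z).
$$
The Gaussian has standard deviation at least $\xi\|x-y\|/\kappa$. By Lemma 4, the remainder has standard deviation at most $C\xi^2(1+\|x-y\|)$. If $\|x-y\|\ge h/2$, the latter is smaller by a factor $O(d^{-1/2})$. Thus $|\delta(Z)|\ge c\lambda_0$ with probability at least $0.9$.

Since $\varphi$ is monotone and $\lambda_0=o(h^2)$, this event and (13) together force a change of at least $c\lambda_0$ in $\varphi$. ∎

In particular, on $\mathcal B$ the acceptance probability is at least $c$, and $c\lambda_0\le\lambda(x)\le\lambda_0$.

### B.2. Joint law of the errors: key lemmas

Fix $m$. For $z=(z_1,\dots,z_m)\in(\mathbb R^d)^m$, consider the random pattern
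$$
\omega_b=\mathbf 1\Big\{B\Big(x+\sum_qb_qz_q,W\Big)\ne B(x,W)\Big\},\qquad b\in\{0,1\}^m .
$$
For a non-zero pattern $\omega$, let $f_\omega(x,z)$ be its probability over $W$. Let $\nu(\omega)$ be the measure of the pairs $(g,u)$, with $g\in\mathbb R^m$, for which $\omega_b=\mathbf 1(\langle g,b\rangle>u)$ for all $b$. By Lemma 5,
$$
|f_\omega(x,z)-f_\omega(x,z')|\le C\xi\|z-z'\|.\tag{14}
$$

**Lemma 6.** *Let $Z_1,\dots,Z_m$ be independent $\mathcal N(0,\xi^2I_d)$ vectors. For every $\eta>0$, all large $d$, all $x$ and all $\omega\ne0$,*
$$
\mathbb P\{|f_\omega(x,Z_1,\dots,Z_m)-\lambda(x)\nu(\omega)|>\eta\lambda_0\}\le2e^{-c\eta^2d}.
$$

*Proof.* By (14) and Gaussian concentration, it suffices to show that the mean is $\lambda(x)\nu(\omega)+o(\lambda_0)$, uniformly in $x$. Write $D_b=\sum_qb_qZ_q$, $H=H(x)$ and $\Delta=\Delta(x,Z)$. Then
$$
\Delta(x+D_b,Z)=\Delta+Z^\top HD_b+\mathcal R_x(Z+D_b)-\mathcal R_x(Z)-\mathcal R_x(D_b).
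$$
The variable $-\log U$ has density $\phi(v)=e^{-v}\mathbf 1(v>0)\le1$. By Lemma 4, dropping the three remainders changes the probability of a pattern by $O(\xi^2)=o(\lambda_0)$.

Given $Z$, we can write $Z^\top HD_b=\varsigma\langle g,b\rangle$, where $\varsigma=\xi\|HZ\|$ and $g\sim\mathcal N(0,I_m)$. Up to null events, $\omega_b=1$ exactly when $u=(-\log U-\Delta)/\varsigma$ lies between $0$ and $\langle g,b\rangle$.

Let $\chi(u)$ be the probability over $g$ of the pattern $\omega$ at threshold $u$. The function $\chi$ is even, and $\int_{\mathbb R}\chi=\sqrt{2/\pi}\,\nu(\omega)$. Up to $o(\lambda_0)$, the mean is
$$
\mathbb E\Big\{\varsigma\int_{\mathbb R}\phi(\Delta+\varsigma u)\,\chi(u)\,\mathrm du\Big\}.\tag{15}
$$

We have $\mathbb E\|HZ\|^2=\xi^2\|H\|_F^2$ and $\mathrm{Var}\|HZ\|\le\xi^2$. So $\varsigma/(\xi^2\|H\|_F)\to1$ in $L^2$. By Lemma 4,
$$
\Delta=s\zeta+\mu+O_{\mathbb P}(\lambda_0),\qquad s=\xi\|\nabla V(x)\|,\qquad\mu=\tfrac12\xi^2\,\mathrm{Tr}H\ge c\lambda_0\sqrt d,\tag{16}
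$$
where $\zeta\sim\mathcal N(0,1)$. For every $s\ge0$, the density of $s\zeta+\mu$ on $[-\mu/2,\mu/2]$ is at most $C/\mu$. Hence $|\Delta|/\lambda_0\to\infty$ in probability, uniformly in $x$.

Finally, $|\phi(\Delta+v)-\phi(\Delta)|\le|v|+\mathbf 1(|\Delta|\le|v|)$. We may therefore replace $\phi(\Delta+\varsigma u)$ by $\phi(\Delta)$ in (15), at a cost $o(\lambda_0)$. Since $\mathbb E\phi(\Delta)=\rho(x)$, the claim follows from (3). ∎

Along the chain, the current point depends on the earlier innovations. The next lemma removes this dependence.

**Lemma 7.** *Fix $m$. There is $k_0=O(\log N)$ such that, with probability tending to one, the following hold uniformly over $i\le N$.*

- (i) $X_i\in\mathcal B$.
- (ii) If iterate $j\le N$ has $n\ge1$ errors before step $i$, then
$$h/2\le\|X_i^{(j)}-X_i\|\le h\{\sqrt n+o(1)\,n\}.$$
- (iii) For all $k_0\le l_1<\dots<l_m<i$, all choices of signs and all $\omega\neq0$,
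$$
f_\omega(X_i,\pm Z_{l_1},\dots,\pm Z_{l_m})=\lambda(X_i)\nu(\omega)+o(\lambda_0).
$$

*Proof.* (i) Since $\pi$ is invariant, each $X_i$ has density at most $e^{R_0d}$ with respect to $\pi$. So (i) fails with probability at most $(N+1)e^{-d}$.

(ii) The difference is a signed sum of $n$ of the vectors $Z_l$. There are at most $(2N)^n$ such sums, and the norm of each is distributed as $\xi\sqrt n\,\chi_d$. By a union bound, with probability tending to one, all of them are at most $h[\sqrt n+2n\{\log(2N)/d\}^{1/2}]$, for every $n$.

For the lower bound, let $l$ be the step of the last error. The difference is then $X_l^{(j)}-X_l\pm Z_l$. By induction in (1), $X_l^{(j)}-X_l$ is a function of $X_0,W_0,\dots,W_{l-1}$ for each fixed $l$. For fixed $l$, $j$ and sign, the norm is therefore below $h/2$ with probability at most $\mathbb P(\|Z\|<h/2)\le e^{-cd}$. A union bound completes the proof of (ii).

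(iii) Take $k_0=\lceil C\log N\rceil$ with $C$ large. By (i), Lemma 5 and a Chernoff bound, we may assume that any $k_0$ consecutive steps contain at least $ck_0$ acceptances.

Fix $i$, the indices and the signs, and let $I$ be the set of integers in $\bigcup_q(l_q-k_0,l_q]$. Fix also $\beta\in\{0,1\}^I$ with $n_A\ge ck_0$ ones in each maximal interval $A$ of $I$. Let $X^\beta$ be the chain that uses the decisions $\beta$ on $I$ and the Metropolis rule elsewhere. It coincides with $X$ when the true decisions on $I$ equal $\beta$.

The point $X_i^\beta$ depends on $(Z_l)_{l\in I}$ only through the sums $S_A=\sum_{l\in A}\beta_lZ_l$. Let $S'_A$ be independent copies of these sums, and put
$$
\tilde Z_l=Z_l+\beta_l(S'_A-S_A)/n_A,\qquad l\in A .
$$
The $\tilde Z_l$ are independent $\mathcal N(0,\xi^2I_d)$ vectors, and they are independent of $X^\beta_i$. Lemma 6 therefore applies to $f_\omega(X_i^\beta,\pm\tilde Z_{l_1},\dots,\pm\tilde Z_{l_m})$.

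Except with probability $Ce^{-cd}$, we have $\|\tilde Z_l-Z_l\|\le3h/\sqrt{n_A}=o(h)$ for all $l\in I$. By (14), replacing $\tilde Z$ by $Z$ then changes $f_\omega$ by $o(\lambda_0)$. There are at most $(2N)^{m+1}2^{mk_0}=e^{o(d)}$ choices of $i$, indices, signs and $\beta$. A union bound proves (iii). ∎

### B.3. Proof of Theorem 2

Fix $\eta>0$. Let $\epsilon$ be given by Proposition 1, for a constant $C_0$ that is large in terms of those of Lemma 5. We use Lemma 7 for all $m\le1/\epsilon$. Its conclusions at step $i$ depend only on $X_0,W_0,\dots,W_{i-1}$, so we may stop at the first step where one of them fails.

Associate with step $i$ the row $r_j=\mathbf 1(B_i^{(j)}\ne B_i)$, $j\ge0$, and discard zero rows. Level $j$ is then born at step $\tau_j$. Call level $j\ge1$ *active* at step $i$ if $i<L^{(j-1)}+K$. An active level has an error at step $i$ exactly when $B(X_i^{(j-1)},W_i)\ne B(X_i,W_i)$.

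**Levels near the front are active.** By Assumption 2, we can choose an integer $i_0=o\{\min(K,N)\}$ with $i_0\lambda_0/\log N\to\infty$. Let $q_0=\lfloor ci_0\lambda_0\rfloor$ with $c$ small. We also stop when some $i_0$ consecutive steps contain fewer than $q_0$ births.

We claim that, before stopping, levels are born one at a time and in order, and all levels $j\ge\max(1,F-q_0+3)$ are active. Here $F=-1$ before the first birth.

Argue by induction on $i$. Consecutive births are at most $i_0<K$ steps apart, so (1) gives $L^{(j+1)}=\tau_j$ for $j\le F$. If $i<K$, every level $j\ge1$ is active. Otherwise, since $L^{(j)}$ is non-decreasing in $j$, the levels in question satisfy
$$
L^{(j-1)}\ge\tau_{F-q_0+1}\ge i-i_0>i-K ,
$$
so they are active. As $X_i^{(j)}=X_i$ for $j>F$, only level $F+1$ can be born at step $i$. This proves the claim.

By Lemmas 5 and 7(ii), level $F+1$ is born at step $i$ with conditional probability at least $c\lambda_0$. For $F=-1$, use the lower bound on the acceptance probability. By a Chernoff bound, the new stopping rule is triggered before step $N$ with probability at most $Ne^{-ci_0\lambda_0}\to0$.

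If there is no stop, let $F_N$ be the front after $N$ steps. Then $L^{(F_N+1)}=\tau_{F_N}<N\le L^{(F_N+2)}$, and so
$$
J_N=F_N+2.\tag{17}
$$

**The first $i_0$ steps are negligible.** During these steps all levels $j\ge1$ are active. Lemmas 5 and 7(ii) give
$$
\mathbb E(\Xi_{i+1}\mid X_0,W_0,\dots,W_{i-1})\le(1+C\lambda_0)\Xi_i+1 .
$$
Since $3^F\le\Xi$, the front at step $i_0$ is $O_{\mathbb P}(i_0\lambda_0+\log N)=o_{\mathbb P}(N\lambda_0)$.

**The remaining steps form an $\epsilon$-cascade.** Start a continuous clock at step $i_0$. Hold step $i$ for a time $\lambda(X_i)\mathcal E_i$, where the $\mathcal E_i$ are independent standard exponentials, and reveal $W_i$ at the end of this time. The rate of a row is then its conditional probability divided by $\lambda(X_i)$. After step $N$, or after a stop, continue with the rates $\nu_Y$. We check Definition 1 for large $d$.

Property (a) was shown above.

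For (b), Lemmas 5 and 7(ii) bound the rate of an active level $k$ by $C\sqrt{n_{k-1}}+o(1)\,n_{k-1}$. Any other level has $F-k\ge q_0-2$, and $q_0/\log N\to\infty$. Its rate is at most $1/\lambda(X_i)\le N\le\epsilon2^{F-k}$.

For (c), the case $k>F$ is trivial. Suppose that the levels $\ge k$ have errors only at the steps $l_1<\dots<l_m$, where $1\le m\le1/\epsilon$. Births occur at distinct steps, so $F-k<1/\epsilon$. Hence the levels above $k$ are active, and
$$
l_1=\tau_k\ge k\ge q_0-1-1/\epsilon\ge k_0 .
$$
For $j\ge k$, regard $y_j$ as an element of $\{0,1\}^m$. Then
$$
X_i^{(j)}=X_i+\sum_{q=1}^m(y_j)_q\,(1-2B_{l_q})Z_{l_q}.
$$
The next row therefore has $r_{j+1}=\omega_{y_j}$, where $\omega$ is the pattern at $X_i$ of the vectors $(1-2B_{l_q})Z_{l_q}$. By Lemma 7(iii), each non-zero pattern has rate $\nu(\omega)+o(1)$. This proves (c).

**Conclusion.** Initially $\Psi\le2N$, so Proposition 1 gives
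$$
\mathbb E|F(t)-F(0)-c_\star t|\le\eta t+o(N\lambda_0).
$$
With probability tending to one, $cN\lambda_0\le\Lambda_N\le N\lambda_0$. By Chebyshev's inequality, step $N$ is reached at time $\Lambda_N\{1+o_{\mathbb P}(1)\}$.

Apply the displayed bound on a grid of mesh $\eta^{1/3}N\lambda_0$ in $[0,2N\lambda_0]$, and use the monotonicity of $F$ between grid points. By (17) and Markov's inequality,
$$
\limsup_{d\to\infty}\ \mathbb P\big(|J_N/\Lambda_N-c_\star|>C\eta^{1/3}\big)\le C\eta^{1/3}.
$$
Since $\eta$ is arbitrary, the theorem follows. ∎

### B.4. Proof of Corollary 1

The functions $\|\nabla V\|$, $\|H\|_F$ and $d^{-1/2}\,\mathrm{Tr}H$ have bounded Lipschitz constants. By the Poincaré inequality for $\pi$, they have bounded variances, while their means are of order $\sqrt d$. Also $\mathbb E_\pi\|\nabla V\|^2=\mathcal I$.

For $X\sim\pi$, (16) therefore gives
$$
\Delta(X,Z)/\ell=\zeta+\ell/2+o_{\mathbb P}(1),
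$$
with $\zeta$ independent of $X$ and $\ell\le h_0$. If $D\sim\mathcal N(\ell^2/2,\ell^2)$, then $\mathbb P(D<0)=\mathbb E(e^{-D};D>0)=\Phi(-\ell/2)$. It follows that
$$
\rho(X)=\alpha(\ell)/2+o_{\mathbb P}(1),\qquad\mathrm{ESJD}=\alpha(\ell)\,\xi^2d\,\{1+o(1)\}.
$$

Put $\bar\lambda=\alpha(\ell)\xi^2\mathcal H/\sqrt{2\pi}$. The ratio $\lambda(X)/\bar\lambda$ is bounded and tends to one in probability, hence in $L^1$. By stationarity, $\Lambda_N/(N\bar\lambda)\to1$ in $L^1$. Theorem 2 gives $\hat G=\{1+o_{\mathbb P}(1)\}/(c_\star\bar\lambda)$, and both formulas follow. ∎

### B.5. Proof of Corollary 2

We use Theorem 1.1 of Roberts et al. (1997). It applies to stationary RWM with proposal variance $h^2/d$ on a product of a positive $C^2$ density $f$, provided that $f'/f$ is Lipschitz and that $(f'/f)^8$ and $(f''/f)^4$ have finite means under $f$. These conditions hold for $f\propto e^{-v}$ under Assumption 1. The theorem states that the first coordinate of $X_{\lfloor sd\rfloor}$ converges weakly to the diffusion of Corollary 2 with $\sigma_\star$ replaced by $\sigma=h^2\alpha(\ell)$.

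Here $\mathcal H/\sqrt d\to\{\mathbb E_\pi v''(x_1)^2\}^{1/2}$. Corollary 1 with $N=\lfloor sd\rfloor$ gives $J_N/\sqrt d\to s\sigma/\sigma_\star$ in probability, for each $s>0$. By monotonicity,
$$
L^{(\lfloor t\sqrt d\rfloor)}/d\to t\sigma_\star/\sigma
$$
in probability, locally uniformly in $t$. The limiting diffusion is continuous, so we may compose the two limits. The resulting diffusion has speed $\sigma\cdot\sigma_\star/\sigma=\sigma_\star$. ∎
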